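# Sharp Bounds on the PML Size in Double Sweep Schwarz Methods: a Helmholtz Model Problem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The sweeping preconditioner [4], source transfer [2], the single layer potential method [17] and polarized traces [19] solve the Helmholtz equation by sweeping over thin subdomains terminated by perfectly matched layers (PMLs). Gander and Zhang [7] identified them as Double Sweep Optimized Schwarz Methods (DOSMs). Their cost is governed by the number $n$ of grid points in a PML and the number $m$ of double sweeps. Experiments suggest that $m$ hardly grows with the wavenumber $\omega$ if $n$ is constant or of order $\log\omega$ [4, 16, 19]. For a checkerboard variant, $m=O(\log\omega)$ with a PML of constant thickness is conjectured in [18]. In the positive definite case, however, Gander and Zhang [8] observed that their PML needs a number of points linear in the number $N$ of subdomains.

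Convergence is known for sufficiently small reflection coefficients [2, 12, 13], and for smooth nontrapping media when the decomposition and the PML widths are fixed [5]. Scalings with $N$ and $\omega$ are explored by Fourier analysis in [9]. The smallest reflection attainable with $n$ points is understood through rational approximation [1, 3, 11], and from this one expects $O(\log^2\omega)$ points to suffice. These results do not say how many points are necessary, since a Krylov method could make up for an inaccurate PML.

We determine the trade-off between $n$ and $m$ for the model problem

$$-\omega^2u-u_{xx}-u_{\tilde y\tilde y}=f\ \text{ in }\Omega:=(0,1)\times(0,\pi),\qquad u=0\ \text{ at }y\in\{0,\pi\},\tag{1}$$

with transparent conditions at $x\in\{0,1\}$. The coordinate $\tilde y(y)$ runs from $0$ to $Y$, where $(\pi/Y)^2=1+\mathrm i\beta/\omega$. There are two cases:

* **(W)** Waveguide: $\tilde y=y$, $\beta=0$ and $\operatorname{dist}(\omega,\mathbb Z)\ge\frac14$.
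* **(F)** Free space: $\tilde y$ is the complex coordinate of undiscretized PMLs along the two walls, and $1\le\beta\le\omega^{o(1)}$.

We use equal non-overlapping strips and exact subdomain solves. As in [8], each sweep uses one pair of transmission conditions on all interfaces, and convergence is measured on the worst Fourier mode up to a cutoff. Suppose that $N=\omega^{1+o(1)}$ and that all sweeps use the same pair. We prove that in case (F) the best $n$-point conditions, with the best Krylov acceleration, need

$$m=\omega^{o(1)}\max\big\{1,\ \omega\,\mathrm e^{-\pi\sqrt{8n}}\big\}\tag{2}$$

double sweeps. In both cases, any PML with $o(\log^2\omega)$ points, in particular a logarithmic one, needs at least $\omega^{1-o(1)}$ sweeps. The threshold for a bounded number of sweeps is $\frac1{8\pi^2}\log^2\omega$ points in case (F) and $\frac3{16\pi^2}\log^2\omega$ points in case (W). These statements follow from Theorems 1 and 2.

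Theorem 3 shows how logarithmic PMLs can still be used. If $N$ is at least of order $\omega$ and the PML changes from sweep to sweep, then $O(\log\omega)$ sweeps with $O(\log\omega)$ points each suffice. The total $O(\log^2\omega)$ is again optimal.

## 2 Iteration Matrix and Krylov Spaces of DOSM

The coefficient of $\sin(k\pi\tilde y/Y)$ in the solution of (1) satisfies

$$s^2u-u_{xx}=f\ \text{ in }(0,1),\qquad(-\partial_x+s)u(0)=g_0,\quad(\partial_x+s)u(1)=g_1,\tag{3}$$

where $s^2=k^2(1+\mathrm i\beta/\omega)-\omega^2$, $s$ lies in the closed first quadrant, and $g_0,g_1$ describe incident waves. We keep the *modes* $1\le k\le K$, where $\omega\le K\le\omega^{O(1)}$. The subdomains are $\Omega_j:=((j-1)H,jH)$, with $H:=1/N$ and

$$N=\omega^{\nu+o(1)}\quad\text{for a fixed }\nu\ge\tfrac12 .$$

Throughout, $\beta,K,N$ are given functions of $\omega$, $\omega$ is large, and $\ell:=\log\omega$. Constants $C$ and terms $o(1)$ are uniform in the mode and in the transmission conditions.

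An *$n$-point condition* is an operator $\pm q(s^2)\partial_x+p(s^2)$, with the sign of the outer normal, where $p,q$ are coprime complex polynomials with $\deg p\le n$ and $\deg q\le n-1$. Their coefficients may depend on anything except $k$. Every discrete PML given by an $n\times n$ matrix $M_0+s^2M_1$ is of this form, whatever its mesh and profile, because its Schur complement on the interface unknown is a quotient of two determinants. Dirichlet, Robin and second-order conditions have $n=1$. A pair $(\mathcal B^l,\mathcal B^r)$ of $n$-point conditions is said to have *size* $n$.

A double sweep solves the problems on $\Omega_1,\dots,\Omega_N$ and then on $\Omega_N,\dots,\Omega_1$. Each solve matches $\mathcal B^l$ on the left and $\mathcal B^r$ on the right with the latest solution of the neighbor, and uses the conditions of (3) at $x=0,1$. We require these problems to be uniquely solvable. Let $\mathcal T$ be the error propagation operator, and let $\|v\|^2:=\sum_j\|v\|^2_{H^2(\Omega_j)}$.

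Set $V_0:=\{0\}$. Let $V_i$ be spanned by $V_{i-1}$ and by the results of the $i$-th double sweep started from all elements of $V_{i-1}$. If every sweep uses the same pair, this is the Krylov space

$$V_m=\{u-Q(\mathcal T)u:\ \deg Q\le m,\ Q(1)=1\}.$$

We now recall the interface formulation of [8]. Define

$$R^{l,r}:=\frac{p^{l,r}-q^{l,r}s}{p^{l,r}+q^{l,r}s},\quad r:=R^lR^r,\quad z:=\mathrm e^{-Hs},\quad\gamma:=\frac{1-z^2}{1-rz^2},\quad a:=\frac{(1-r)z}{1-rz^2}.$$

Unique solvability means that no denominator vanishes. Note that

$$1-az=\gamma,\qquad 1-a/z=r\gamma.\tag{4}$$

Let $g_j^{l,r}$ be the boundary data of $\Omega_j$ divided by $p^{l,r}+q^{l,r}s$. For $f=0$, a solve on $\Omega_j$, $2\le j\le N-1$, passes on

$$g^l_{j+1}=a\,g_j^l+R^l\gamma\,g_j^r,\qquad g^r_{j-1}=R^r\gamma\,g_j^l+a\,g^r_j.\tag{5}$$

For the errors, the end subdomains give $g_2^l=R^lg_1^r$ and $g^r_{N-1}=R^rg^l_N$. With $S$ the lower shift matrix and $W:=\operatorname{diag}(1,\gamma,\dots,\gamma)$, the iteration matrix for $(g^r_j)_{j=1}^{N-1}$ is therefore

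$$T=r\,(I-aS^\top)^{-1}\operatorname{diag}(\gamma,\dots,\gamma,1)\,(I-aS)^{-1}W .$$

It was observed in [8] that $T^{-1}$ is tridiagonal. This also leads to a closed formula for $(I-T)^{-1}$.

**Lemma 1** *If $r\ne1$, then $(I-T)^{-1}=I+X$, where $X:=\frac r{1-r}ZW$ and $Z:=(z^{|i-j|})_{i,j=1}^{N-1}$.*

*Proof* By continuity it suffices to prove $(I+X)(I-T)=I$ when $r\gamma\neq0$. The matrix

$$r\gamma W(T^{-1}-I)=(I-aS)\operatorname{diag}(1,\dots,1,\gamma)(I-aS^\top)-r\gamma W$$

is tridiagonal with off-diagonal entries $-a$. By (4), its diagonal is $\frac az(1,1+z^2,\dots,1+z^2,1)$. It thus equals $\frac az(1-z^2)Z^{-1}=(1-r)\gamma Z^{-1}$. Hence $T^{-1}-I=X^{-1}$, which gives the claim. □

The sensitivity of a mode to reflections is measured by

$$\kappa:=\frac{N|1-z^2|}{1+\operatorname{Re}s}.$$

Let $W_0:=\operatorname{diag}(1,\varpi,\dots,\varpi)$ with $\varpi:=\max\{H,|1-z^2|\}$, and let $\|y\|_*^2:=y^*W_0y$. The matrix $|Z|$ of moduli has row sums at most $\min\{N,2/(1-|z|)\}\le2+3N/(1+\operatorname{Re}s)$. For $|r|\le\frac12$ we have $|\gamma|\le2\varpi$, and thus

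$$\|X\|_*\le4|r|\,\big\|W_0^{1/2}|Z|W_0^{1/2}\big\|_2\le4|r|\,\big\||Z|W_0\big\|_\infty\le32\,|r|(1+\kappa).\tag{6}$$

To estimate $\kappa$, put $\theta:=\operatorname{Re}s/|s|$. The formula for $s^2$ and the inequality $|1-z^2|\le2H|s|$ give

$$\tfrac12\sqrt\omega\le|s|\le2K,\qquad\kappa\le2|s|,\qquad1+\kappa\le3/\theta.\tag{7}$$

If $\theta<\frac12$, then $k<\omega$. For $k<\omega$ we have $|s|\le\omega$, $\operatorname{Im}s\ge|s|/\sqrt2$ and $2\operatorname{Re}s\operatorname{Im}s=\beta k^2/\omega$. In case (F) this yields $\omega/(8|s|)\le1+\operatorname{Re}s\le2\beta\omega/|s|$, where the first inequality is trivial if $k<\omega/2$. Writing $|s|=\omega^t$, we obtain for $k<\omega$

$$\kappa=\omega^{w(t)+o(1)}\frac{|1-z^2|}{\min\{1,H|s|\}},\qquad w(t):=\begin{cases}\min\{t,\nu\}&\text{(W)},\\ \min\{t,\nu\}+t-1&\text{(F)}.\end{cases}\tag{8}$$

The quotient in (8) is at most $2$. Our results are expressed through

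$$c(\alpha):=\frac1{2\pi^2}\int_{1/2}^1(w(t)-\alpha)_+\,\mathrm dt .$$

For $\nu\ge1$ and $0\le\alpha\le1$, this equals $\frac{(1-\alpha)^2}{8\pi^2}$ in case (F). In case (W) it equals $\frac{3-4\alpha}{16\pi^2}$ for $\alpha\le\frac12$ and $\frac{(1-\alpha)^2}{4\pi^2}$ for $\alpha\ge\frac12$.

## 3 Distance of a Plane Wave from the Krylov Space

A plane wave changes by the factor $z$ from one subdomain to the next, whereas the sweeps transport data with the factor $a$. We show that linear combinations of few iterates cannot repair this mismatch. The tool is a peak polynomial with a prescribed zero, of the kind familiar from Turán's power sum method.

**Lemma 2** *Let $|\zeta|=1$ and $b\in\mathbb C\setminus\{\zeta\}$. There is a polynomial $\chi$ of degree at most $9+13/|b-\zeta|$ with $\chi(b)=0$, $\chi(\zeta)=1$ and $|\chi|\le1$ on the unit circle.*

*Proof* After a rotation, $\zeta=1$. Take $d:=\lceil\pi+2\pi/|1-b|\rceil$, so that $d^2/\pi^2\ge4|b|/|1-b|^2$, and set

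$$\chi(\mu):=\frac{(\mu-b)(1-b\mu)}{(1-b)^2}\Big(\frac{1+\mu+\dots+\mu^{d-1}}d\Big)^2.$$

At $\mu=\mathrm e^{2\mathrm ix}$ the first factor has modulus $|1+4b\sin^2x/(1-b)^2|\le1+d^2\pi^{-2}\sin^2x$. In the identity

$$\frac{d^2}{\sin^2dx}=\sum_{j=0}^{d-1}\frac1{\sin^2(x+j\pi/d)},$$

two of the arguments lie within $\pi/d$ of $\pi\mathbb Z$, and at least one of these has $j\ne0$. The sum is thus at least $\sin^{-2}x+d^2\pi^{-2}$. Hence the second factor has modulus at most $(1+d^2\pi^{-2}\sin^2x)^{-1}$. □

**Lemma 3** *Let $u=\mathrm e^{-sx}$, so that $f=0$, and let $r_i$ be the value of $r$ in the $i$-th double sweep. With an absolute constant $C$,*

$$\operatorname{dist}(u,V_m)\ge(1-C\Theta)\|u\|,\qquad\Theta:=\frac1\kappa\sum_{i=1}^m\Big(|r_i|+\frac1{|r_i|}\Big).$$

*The same holds in the norm of $L^2(0,1)$.*

*Proof* Identify a function $v$ with the sequence $(v_j)$ of its restrictions to the $\Omega_j$, translated to $(0,H)$. Let $(Ev)_j:=v_{j+1}$, and let $a_i$ be the value of $a$ in sweep $i$. Put $P_0:=1$ and $P_i(\mu):=(\mu-a_i)(1-a_i\mu)P_{i-1}(\mu)$. We claim that

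$$(P_i(E)v)_j=0\quad\text{for all }v\in V_i\text{ and }2\le j\le N-1-2i.\tag{9}$$

This is clear for $i=0$. Suppose that $P_{i-1}(E)$ annihilates $v$ for $2\le j\le J:=N+1-2i$, and start sweep $i$ from $v$. The old datum $g^r_j$ is a fixed linear functional of $v_{j+1}$, so $P_{i-1}(E)$ annihilates it for $1\le j\le J-1$. By the first recurrence in (5), $(E-a_i)P_{i-1}(E)$ annihilates the new $g^l$ for $2\le j\le J-1$. By the second, $P_i(E)$ annihilates the new $g^r$ for $1\le j\le J-2$. The new solution on an interior subdomain is a fixed linear function of its two data. This proves (9).

We may assume that $\Theta$ is smaller than a suitable absolute constant. Put $\delta_0:=H(1+\operatorname{Re}s)=|1-z^2|/\kappa$ and $\zeta:=z/|z|$. Then $m\delta_0\le\Theta$ and $|z-\zeta|\le\delta_0$. By (4),

$$|a_i-z|\ge\frac{|z|\,|r_i|\,|1-z^2|}{1+|r_i|},\qquad|a_i^{-1}-z|\ge\frac{|1-z^2|}{1+|r_i|}\quad(a_i\neq0).$$

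The roots $b$ of $P_m$, counted with multiplicity, thus satisfy $\sum_b\delta_0/|b-z|\le C\Theta$. In particular $|b-\zeta|\ge|b-z|/2$.

Let $\chi$ be the product of the polynomials from Lemma 2 for these roots. It is a multiple of $P_m$, and its degree $d$ satisfies $d\delta_0\le C\Theta$. Bernstein's inequality $|\chi'|\le d$ on the unit disk gives $|\chi(z)|\ge1-C\Theta$.

Let $v\in V_m$, and extend the sequence $u-v$ by zero to $j\in\mathbb Z$. By Parseval's identity, $\chi(E)$ does not increase its norm. Using (9) and $u_{j+1}=zu_j$, we get

$$\|u-v\|^2\ge|\chi(z)|^2\sum_{j=2}^{N-1-2m-d}\|u_j\|^2.$$

The sum omits $2m+d+2\le C\Theta/\delta_0$ terms of $\|u\|^2$. The first $\lceil1/\delta_0\rceil\le N$ terms of $\|u\|^2$ are each at least $\mathrm e^{-2}\|u_1\|^2$. Every omitted term is therefore at most $\|u_1\|^2\le\mathrm e^2\delta_0\|u\|^2$, and the bound follows. The argument works for any Hilbert norm on $(0,H)$. □

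## 4 Lower Bound for the Number of PML Points

If $s/\sigma=\mathrm e^{\tau-\mathrm i\vartheta}$ with real $\tau,\vartheta$, then

$$\frac{\sigma-s}{\sigma+s}=-\frac{\sinh\tau-\mathrm i\sin\vartheta}{\cosh\tau+\cos\vartheta},\qquad-\log\Big|\frac{\sigma-s}{\sigma+s}\Big|=\psi_\vartheta(\tau):=\operatorname{artanh}\frac{\cos\vartheta}{\cosh\tau}.\tag{10}$$

Here $|\psi_\vartheta(\tau)|\le\psi_0(\tau)=\log\coth(|\tau|/2)$ and $\int_{\mathbb R}\psi_0=\pi^2/2$. Newman [14] used this integral to bound from below the error of rational approximations to $|x|$. Since the modes form a discrete set, we apply his argument on the thin annuli

$$\mathcal A_i:=\{\omega^{t_i}\le|s|<\omega^{t_{i+1}}\},\qquad t_i:=i/\ell^3,\quad i\in\mathbb Z .$$

**Lemma 4** *Take finitely many pairs of conditions whose sizes add up to $n$, and let $\Lambda(s)$ be the sum of $\big|\log|r(s)|\big|$ over these pairs. Then*

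$$\ell^{-2}\sum_i\sup_{\mathcal A_i}\min\{\Lambda,\ell\}\le(2\pi^2+8/\ell)\,n .$$

*Proof* Each reflection coefficient has the form $P(-s)/P(s)$ with $P(s)=p(s^2)+sq(s^2)$, and $\deg P$ is at most twice the size. By (10), $\min\{\Lambda,\ell\}$ is bounded by a sum of at most $4n$ translates of $\min\{\psi_0,\ell\}$ in the variable $\log|s|$. Each has integral at most $\pi^2/2$ and total variation $2\ell$. On each interval of length $\ell^{-2}$, bound its supremum by its mean plus its variation, and sum. □

**Lemma 5** *Fix $\delta>0$. Every $\mathcal A_i$ with $t_i\in[\frac12+\delta,1-\delta]$ contains a mode with $k<\omega$ and $\kappa\ge\omega^{w(t_i)-\delta}$.*

*Proof* Let $\xi_k:=\sqrt{\omega^2-k^2}$. Where $\xi_k\ge\frac12\omega^{1/2+\delta}$, both $\xi_k-\xi_{k+1}$ and $s-\mathrm i\xi_k$ are $O(\omega^{1/2-\delta/2})$. The width of $\mathcal A_i$ is at least $d:=\min\{\omega^{t_i},N\}/\ell^2\ge\omega^{1/2-o(1)}$.

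One of the two numbers $\omega^{t_i}+d/4$ and $\omega^{t_i}+3d/4$ has distance at least $d/4$ from $\pi N\mathbb Z$. Call it $\xi$. There is a mode with $s=\mathrm i\xi+o(d)$. It lies in $\mathcal A_i$, and $|1-z^2|\ge|\sin(H\operatorname{Im}s)|\ge Hd/C$. Now use (8). □

**Theorem 1** *In case (W) or (F), fix $\nu\ge\frac12$, $0\le\alpha<1$ and $\varepsilon>0$. Consider $m\le\omega^{\alpha+\varepsilon}$ double sweeps, each with one pair of conditions on all interfaces. Let $n$ be the sum of the sizes of the distinct pairs used. If*

$$n\le(c(\alpha)-\varepsilon)\log^2\omega,$$

*then for some mode $k<\omega$ the plane wave $u=\mathrm e^{-sx}$ satisfies $\operatorname{dist}(u,V_m)\ge(1-o(1))\|u\|$. The same holds in $L^2(0,1)$.*

*Proof* Let $U:=(w-\alpha-\varepsilon-2\delta)_+\le1$. Since $c$ has Lipschitz constant at most $1/(4\pi^2)$, we can fix $\delta>0$ such that

$$\int_{1/2+\delta}^{1-\delta}U\,\mathrm dt>2\pi^2(c(\alpha)-\varepsilon).$$

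Let $s_i\in\mathcal A_i$ be the modes from Lemma 5. Suppose that $\Lambda(s_i)\ge U(t_i)\ell$ for all of them. Then the left side in Lemma 4 is at least $\ell^{-1}\sum_iU(t_i)$, which is $\ell^2$ times a Riemann sum of the integral above. This contradicts the bound on $n$.

Hence $\Lambda(s_i)<(w(t_i)-\alpha-\varepsilon-2\delta)\ell$ for some $i$. For this mode $\Theta\le2m\,\mathrm e^{\Lambda}/\kappa\le2\omega^{-\delta}$, and Lemma 3 applies. □

In particular, if sweeps of sizes $n_1,\dots,n_m$ halve the error for all data and all modes, then

$$n_1+\dots+n_m\ge(c(0)-o(1))\log^2\omega.\tag{11}$$

Otherwise we would have $m\le\ell^2$, and Theorem 1 would apply with $\alpha=0$.

In the waveguide the data need not be adapted to the PML.

**Corollary 1** *In case (W), let $\nu\ge1$, $m\le\sqrt\omega$ and $n=o(\log^2\omega)$, with $n$ as in Theorem 1. Let $u$ be the field of a point source at $(0,\pi/2)$, truncated to $k\le K$. Then every approximation whose Fourier coefficients lie in their spaces $V_m$ has relative $L^2(\Omega)$ error at least $1-o(1)$.*

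*Proof* We have $u=\sum_{k\text{ odd}}\pm\mathrm e^{-sx}\sin(ky)/(\pi s)$. Up to a common factor, an odd mode $k<\omega$ has squared norm $1/(\omega^2-k^2)$, and these add up to at least $\ell/(C\omega)$. The modes $k>\omega$ contribute $O(\omega^{-3/2})$.

Fix $\delta>0$. Each annulus of Lemma 5 contributes $O(\omega^{-1}\ell^{-2})$, and the modes outside these annuli contribute $O(\delta\ell/\omega)$. By Lemma 4, $\sup\Lambda\ge\delta\ell/2$ on only $o(\ell^3)$ annuli, which together contribute $o(\ell/\omega)$. All remaining modes have $H|s|=o(1)$ and $\kappa\ge|s|\ge\omega^{1/2+\delta}$, so $\Theta\le2\omega^{-\delta/2}$. Apply Lemma 3 and let $\delta\to0$. □

## 5 PMLs Attaining the Lower Bound

We call $\Phi(s)=\prod_{i=1}^n\frac{\sigma_i-s}{\sigma_i+s}$, with $\sigma_i\in\mathbb C\setminus\{0\}$, a *product* of degree $n$. Its square is the reflection coefficient of an $n$-point PML [10]: take linear finite elements of complex lengths $2/\sigma_i$, the midpoint rule, and a Dirichlet condition at the far end. Indeed, adding an element changes the Schur complement $P$ into $(s^2+e_iP)/(e_i+P)$, where $e_i=(\sigma_i^2+s^2)/(2\sigma_i)$. This multiplies $\frac{P-s}{P+s}$ by $\big(\frac{\sigma_i-s}{\sigma_i+s}\big)^2$.

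A product is *imaginary* if all $\sigma_i$ lie on the positive imaginary axis. Its factors have modulus at most $1$ at every mode, and (10) applies to them with $\sin\vartheta=\theta$. The next two lemmas let us prescribe first the modulus and then the phase of $r$.

**Lemma 6** *Let $U\ge0$ be piecewise continuous on a compact interval $\mathcal I$, and let $\delta>0$. There is an imaginary product $\Phi$ of degree at most $(\int_{\mathcal I}U+\delta)\ell^2/(2\pi^2)$ such that $|\Phi(s)|^4\le\omega^{-U(t)}$ at all modes with $|s|=\omega^t$, $t\in\mathcal I$ and $\theta\le\omega^{-\delta}$.*

*Proof* Divide $\mathcal I$ into finitely many intervals $\mathcal I_j$, with constants $U_j>\sup_{\mathcal I_j}U$ satisfying $\sum U_j|\mathcal I_j|<\int U+\delta$. For each $j$, place points $\log|\sigma_i|$ with spacing $\Delta:=2\pi^2/(U_j\ell)$ on the interval $\ell\mathcal I_j$, extended by $\sqrt\ell$ at both ends. This gives the stated degree. For $t\in\mathcal I_j$, the monotonicity of $\psi_\vartheta$ on $(0,\infty)$ and $\vartheta\to0$ yield

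$$-\log|\Phi(s)|\ge\frac2\Delta\int_\Delta^{\sqrt\ell-\Delta}\psi_\vartheta\,\mathrm d\tau=\frac{\pi^2/2-o(1)}\Delta=(U_j-o(1))\frac\ell4.\qquad\square$$

**Lemma 7** *For complex $b$ with $0<|b|\le\frac12$, there is a product $F_b$ of degree $O(\ell\log(1/|b|))$ such that $F_b=b\,(1+O(|b|))$ at all modes.*

*Proof* Let $\Psi$ be the product with zeros $2^j\mathrm e^{\mathrm i\pi/4}$, $0\le j\le2+\log_2K$, each repeated $\lceil2\log_2(1/|b|)\rceil$ times. By (7) and (10), at any mode all factors have modulus at most $1$, and those of one zero have modulus at most $\frac12$. Hence $|\Psi|\le|b|^2$, and

$$F_b:=\frac{\Psi+b}{1+b\Psi}$$

has the required values. It has the same degree as $\Psi$, and it satisfies $F_b(0)=1$ and $F_b(-s)=1/F_b(s)$. Its zeros are thus finite and nonzero and its poles are their negatives, so it is a product. □

Given a small $\varepsilon_0>0$, we call a mode *admissible* if $|R^l|,|R^r|\le1$, $|r|\le\varepsilon_0$, and one of the following holds:

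$$\textbf{(S)}\ \ |r|(1+\kappa)\le\varepsilon_0,\qquad\qquad\textbf{(D)}\ \ r\ne0,\ \ |\arg(r\gamma)|\le\varepsilon_0,\ \ |1-z^2|\ge H.$$

In case (S), $T$ is small by (6). In case (D), the error of the PML acts as damping, because $a=z(1-r\gamma)$.

In both cases $|a|\le\mathrm e^H$. For (D) this follows from $|1-r\gamma|\le1$, and for (S) from $|r\gamma|\le H(1+\operatorname{Re}s)$. Let $\mathcal G$ map an error to its data $g^r$, and let $\mathcal E$ map these data to the error after one double sweep. The entries of $\mathcal Gv$ are traces of $\frac12\big((1+R^r)v+(1-R^r)v_x/s\big)$, and $|a|^N\le\mathrm e$. For admissible modes we therefore have

$$\mathcal T=\mathcal E\mathcal G,\qquad T=\mathcal G\mathcal E,\qquad\|\mathcal E\|,\|\mathcal G\|\le\omega^C,\tag{12}$$

where the data carry the norm $\|\cdot\|_*$.

**Lemma 8** *For every $\varepsilon_0>0$ there is $\theta_0\in(0,\frac12)$ with the following property. Suppose that at some mode $|R^l|,|R^r|\le1$ and $r=-\mathrm i\varrho\,\Phi^2(1+e)$, where $0<\varrho\le\theta_0^2$, $|e|\le\theta_0$, and $\Phi$ is an imaginary product of any degree. If $\theta\ge\theta_0$, then (S) holds. If $H|s|\le\theta_0$, then the mode is admissible.*

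*Proof* We have $|r|\le2\theta_0^2$. By (7), $|r|(1+\kappa)$ is at most $6\theta_0$ if $\theta\ge\theta_0$, and at most $24\theta_0^2$ if $|\Phi|\le2\theta^{3/4}$. In both situations (S) holds for small $\theta_0$.

Now let $\theta<\theta_0$, $|\Phi|>2\theta^{3/4}$ and $H|s|\le\theta_0$. If $\theta=0$, then $\Phi$ is real. Otherwise, each factor has modulus above $2\theta^{3/4}$, so $|\sinh\tau|>\theta^{3/4}$ in (10). The distance of its argument from $\pi\mathbb Z$ is then at most

$$\frac\theta{|\sinh\tau|}\le\frac{\sqrt2\,\theta^{1/4}}{\cosh\tau}\le2\theta^{1/4}\psi_\vartheta(\tau).$$

Summing over the factors gives $|\arg\Phi^2|\le4\theta^{1/4}\log(1/|\Phi|)\le4\theta^{1/4}\log(1/\theta)$. Moreover, $1-z^2$ and $\gamma$ are both of the form $2\mathrm iH|s|(1+O(\theta_0))$. Hence (D) holds for small $\theta_0$. □

**Lemma 9** *For $0<\varphi\le\frac12$ there are $\varepsilon_0\in(0,\frac1{128}]$ and $C_\varphi$ such that $\|(I+\mu X)^{-1}\|_*\le C_\varphi$ for all admissible modes and all $\mu$ with $0<|\mu|\le2$ and $|\arg\mu|\le\frac\pi2-\varphi$.*

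*Proof* In case (S), $\|\mu X\|_*\le\frac12$ by (6). In case (D) we use the tridiagonal form of $Z^{-1}$, which gives

$$v^*Z^{-1}v=\frac{|v_1|^2+|v_{N-1}|^2}2+\frac14\sum_{j=1}^{N-2}\Big(\frac{1-z}{1+z}|v_j+v_{j+1}|^2+\frac{1+z}{1-z}|v_j-v_{j+1}|^2\Big).$$

Since $|z|\le1$, the real part is at least $|v_1|^2/2$. Let $(I+\mu X)y=g$ and $\rho:=\mu r/(1-r)$. Taking $v=g-y=\rho ZWy$, we obtain

$$\operatorname{Re}(\rho\,y^*Wy)+\tfrac12|g_1-y_1|^2\le2|\rho|\,\|g\|_*\|y\|_*.$$

For small $\varepsilon_0$ we have $|\rho|\le\frac18$, $|\arg(\rho\gamma)|\le\frac{\pi-\varphi}2$ and $|\gamma|\ge\frac23\varpi$. With $c_\varphi:=\frac23\sin\frac\varphi2$, the first term is thus at least $|\rho|(c_\varphi\|y\|_*^2-2|y_1|^2)$. As $2|y_1|^2\le4|g_1|^2+4|g_1-y_1|^2$, it follows that

$$c_\varphi\|y\|_*^2\le4\|g\|_*^2+2\|g\|_*\|y\|_*.$$

This proves invertibility and the bound. □

**Theorem 2** *In case (W) or (F), let either $\nu\ge1$ and $0\le\alpha<1$, or $\nu\ge\frac12$ and $\alpha=0$. Fix $\varepsilon,A>0$. For large $\omega$ there is a PML with*

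$$n\le(c(\alpha)+\varepsilon)\log^2\omega$$

*points, used on both sides of all interfaces, and a polynomial $Q$ of degree $m\le\omega^{\alpha+\varepsilon}$ with $Q(1)=1$, such that $\|Q(\mathcal T)\|\le\omega^{-A}$ for all modes $k\le K$. If $\alpha=0$, one can take $Q(x)=x^m$ with $m$ independent of $\omega$.*

*Proof* We first construct the PML. Fix a small $\delta>0$. On $\mathcal I=[\frac12-\delta,1]$ let $U:=(w-\alpha)_+$ for $t\le1-\delta$ and $U:=1$ for $t>1-\delta$. Take $\Phi$ from Lemma 6, let $b:=\omega^{-\delta}\mathrm e^{-\mathrm i\pi/8}$, and set $R^l=R^r:=(\Phi F_b)^2$. This PML has at most $(c(\alpha)+C\delta)\ell^2$ points, and we choose $\delta$ with $C\delta\le\varepsilon$. At all modes,

$$r=-\mathrm i\,\omega^{-4\delta}\Phi^4(1+o(1)).$$

If $\theta>\omega^{-\delta}$, then $|r|(1+\kappa)\le6\omega^{-3\delta}$ by (7). Otherwise $t\in\mathcal I$, and (8) gives $|r|(1+\kappa)\le\omega^{w(t)_+-U(t)-3\delta}$. Thus $|r|(1+\kappa)\le\omega^{\alpha-2\delta}$ for every mode, and (S) holds whenever $|s|>\omega^{1-\delta}$.

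If $\alpha=0$, all modes satisfy (S), and $\|T\|_*\le\omega^{-\delta}$ by Lemma 1 and (6). The claim then follows from (12).

Now let $\nu\ge1$ and $\alpha>0$. Fix $\varphi\in(0,\frac12]$ such that $\lambda:=1-\varphi$ satisfies $\alpha/\lambda<\alpha+\varepsilon$, and take $\varepsilon_0$ from Lemma 9. The modes with $|s|\le\omega^{1-\delta}$ have $H|s|=o(1)$. By Lemma 8, applied to the imaginary product $\Phi^2$, all modes are therefore admissible. Also $\|X\|_*\le\omega^\alpha$. Consider the region

$$G:=\{x\in\mathbb C:\ \tfrac14\omega^{-\alpha}<|x|<2,\ |\arg x|<\tfrac\pi2+\varphi\}.$$

For $x\notin G$ we have $|x-1|\ge\frac34$, and $\mu:=x/(x-1)$ satisfies either $|\mu|\le\omega^{-\alpha}/3$ or the hypotheses of Lemma 9. By Lemma 1,

$$\big(xI-(I-T)\big)^{-1}=(x-1)^{-1}(I+\mu X)^{-1}(I+X).$$

Hence the spectrum of $I-T$ lies in $G$, and its resolvent has norm $O(\omega^\alpha)$ on $\partial G$.

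It remains to find a polynomial that is small on $G$. The Mittag-Leffler function $E_\lambda(\zeta)=\sum_{j\ge0}\zeta^j/\Gamma(1+\lambda j)$ satisfies $|E_\lambda(\zeta)|\le C/(1+|\zeta|)$ for $|\arg\zeta|\ge\phi$, whenever $\lambda\pi/2<\phi<\lambda\pi$ [15, Theorem 1.6]. We use $\phi=\frac\pi2-\varphi$. For some $M=O(\omega^\alpha)$ we then have $|E_\lambda(-Mx)|\le\frac14$ on $\overline G$.

By Stirling's formula, $(2M)^j/\Gamma(1+\lambda j)\le2^{-j}$ for $j\ge CM^{1/\lambda}$. A Taylor polynomial $Q_0$ of $E_\lambda(-Mx)$ of degree $O(\omega^{\alpha/\lambda})$ therefore has $Q_0(0)=1$ and $|Q_0|\le\frac12$ on $\overline G$. Cauchy's formula gives $\|Q_0(I-T)^J\|_*\le C\omega^\alpha2^{-J}$. By (12), $Q(x):=x\,Q_0(1-x)^J$ has the required properties for a suitable $J=O(\ell)$. □

In case (W), Parseval's identity turns this into the same bound for any superposition of the modes. In case (F) the functions $\sin(k\pi\tilde y/Y)$ are not orthogonal, and the bound refers to the Fourier coefficients.

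## 6 Scaling of the Number of Sweeps

**Corollary 2** *In case (F) with $N=\omega^{1+o(1)}$, let $m(n)$ be the least $m$ for which some fixed pair of $n$-point conditions gives $\operatorname{dist}(u,V_m)\le\frac12\|u\|$ for all modes and all data in (3). Then $m(n)$ satisfies (2), uniformly in $n\ge1$.*

*Proof* It suffices to consider sequences along which $n/\ell^2\to c_*\in[0,\infty]$. Let $\alpha_*:=(1-\pi\sqrt{8c_*})_+$. For $0\le\alpha<\alpha_*$ we have $c(\alpha)>c_*$, so $m(n)>\omega^\alpha$ by Theorem 1. For $\alpha_*<\alpha<1$ we have $c(\alpha)<c_*$, so $m(n)\le\omega^{\alpha+o(1)}$ by Theorem 2.

For the upper bound when $\alpha_*=1$, use the Robin conditions $p=\mathrm e^{\mathrm i\pi/4}$, $q=1$. They have $|r|<1$, so $I-T$ is invertible, and the Cayley–Hamilton theorem gives $m(n)\le N$. □

Inequality (11) leaves open the possibility of distributing the $\log^2\omega$ points over several sweeps. We now show that this works. Cycling parameters is the classical idea of ADI, and it was used for Robin conditions in the positive definite case in [6].

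**Theorem 3** *In case (W) or (F), suppose in addition that $N\ge c_0\omega$ for a fixed $c_0>0$, and fix $A>0$. There is a sequence of $O(\log\omega)$ double sweeps, each with an $O(\log\omega)$-point PML on the left and a Dirichlet condition on the right, that reduces the error of every mode $k\le K$ by the factor $\omega^{-A}$ without acceleration.*

*Proof* Take $\varepsilon_0$ from Lemma 9 with $\varphi=\frac12$, and $\theta_0$ from Lemma 8. For $j=1,\dots,J:=\lceil\log_2\omega\rceil$, let $R^r=1$ and $R^l=(\Phi_jF_b)^2$, where

$$\Phi_j(s):=\Big(\frac{\mathrm i2^j-s}{\mathrm i2^j+s}\cdot\frac{\mathrm i\omega-s}{\mathrm i\omega+s}\Big)^{\lceil M\ell\rceil}.$$

Here $M$ is a large constant. The constant $b$ has $\arg b=-\pi/4$ and is so small that each $r_j$ has the form required in Lemma 8.

If $\theta\ge\theta_0$, then (S) holds for every $j$. If $\theta<\theta_0$ and $H|s|>\theta_0$, then $\theta_0c_0\omega\le|s|\le\omega$. By (10), the modulus of the second quotient in $\Phi_j$ is then bounded away from $1$. Since $\kappa\le2\omega$, (S) again holds for every $j$ if $M$ is large. In both cases $\|T_j\|_*\le\frac13$, and so $\|T_J\cdots T_1\|_*\le1/\omega$.

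The other modes have $\theta<\theta_0$ and $H|s|\le\theta_0$, so they are admissible for every $j$. Lemma 9 with $\mu=1$ gives $\|T_j\|_*\le1+C_\varphi$, independently of $M$. For some $j$, the number $2^j$ is within a factor $2$ of $|s|$. For this $j$, (6) and (10) give $\|T_j\|_*\le C\omega^{1-M/C}$. As $(1+C_\varphi)^J\le\omega^C$, we again get $\|T_J\cdots T_1\|_*\le1/\omega$ for large $M$.

The map $\mathcal G$ in (12) is the same for all these sweeps. A bounded number of repetitions of the cycle therefore proves the theorem. □

*Remark 1* In the positive definite setting of [8], $s$ is real and lies between $1$ and $O(N)$, so $\kappa\le2$. With transparent outer conditions, take the product with zeros $2^j$ in this range, each repeated a fixed number of times. Then (6) gives $\|T\|_*\le\frac12$ with $n=O(\log N)$. A graded PML mesh, as in [11], thus removes the linear growth observed in [8]. The second logarithm in the Helmholtz case arises because $\kappa$ is a power of $\omega$ on a number of octaves proportional to $\log\omega$.

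*Remark 2* The results are asymptotic, and $c(0)<0.02$, so they are compatible with the good iteration counts reported for thin PMLs at moderate frequencies. The lower bounds do not cover conditions that vary from one interface to the next, artificial damping inside the subdomains, or decompositions with cross points.
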